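# Joint Fluorescence and Transmission Tomography with Self-Absorption: Almost Sure Global Uniqueness and Lipschitz Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a thick sample, X-ray fluorescence (XRF) is absorbed by the very elements being imaged, so reconstruction from XRF and X-ray transmission (XRT) data is a nonlinear inverse problem. We prove that the joint data determine almost every planar sample globally and with Lipschitz stability. The result holds in the usual side-detector geometry, for any number of elements, any attenuation coefficients, any optical thickness, and any scan longer than a half turn. Samples may contain unknown curved interfaces, and those that are not identifiable form a set of infinite codimension. The proof rests on a conservation law that links two opposite views. We also show that, when the scan omits an arc, removing the XRT data destroys Lipschitz stability on an open set of thick samples. Finally, we deduce linear convergence of a federated gradient method.

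## 1. Introduction

XRF tomography maps the chemical elements inside a sample. Its main obstacle is self-absorption: emitted photons are attenuated on their way to the detector, at a rate that depends on the unknown composition. XRT measures attenuation only at the incident energy, and so supplies just one linear combination of the densities.

Byeon, Ryu, Di, and Kim [3] impose this combination as a constraint in a federated reconstruction method, with the aim that one modality make up for the ill-posedness of the other. Their model is linear and uses one Radon transform for all agents. Exact XRT data are then a linear combination of the XRF data, and cannot remove any ambiguity in the elemental images. The question therefore belongs to the nonlinear model for which joint inversion was designed [5, 6]. We answer it for almost every sample.

### 1.1. Problem statement

Let $\Omega$ be a nonempty open convex subset of the unit disc. The unknown $w=(w_1,\dots,w_N)$ vanishes outside $\Omega$. Its first $N-1$ components are elemental densities, and $w_N$ is the attenuation at the incident energy. For a beam direction $\theta\in S^1$, let $\theta^\perp$ be its rotation by $\pi/2$, and put $\theta_\gamma=\cos\gamma\,\theta+\sin\gamma\,\theta^\perp$. Define
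$$
Bu(x,\theta)=\int_0^2u(x+t\theta)\,dt,\qquad Rg(s,\theta)=\int_{\mathbb R} g(s\theta^\perp+t\theta,\theta)\,dt .
$$
Agent $i$ measures $F_i(w)$ for $\theta$ in a set $\Theta$, where
$$
F_N(w)=Rw_N,\qquad F_i(w)=R(w_iW_i)\quad(i<N), \tag{1.1}
$$
$$
W_i=\int W_{i,\gamma}\,d\kappa_i(\gamma),\qquad W_{i,\gamma}(x,\theta)=e^{-Bw_N(x,-\theta)-B\mu_i(x,\theta_\gamma)},\qquad \mu_i=(Cw)_i. \tag{1.2}
$$
The known real matrix $C$ contains the attenuation coefficients at the fluorescence energies, and the measure $\kappa_i$ describes the detector aperture. We ask whether $F(w)$ determines $w$, and how stably.

### 1.2. Related literature

The attenuation model goes back to Hogan, Gonsalves, and Krieger [9]. La Rivière et al. [12] express the unknown attenuation through linear combinations as in (1.2), and Di et al. [5, 6] fit both modalities simultaneously. These works and recent ones such as [19] develop reconstruction algorithms. We know of no global uniqueness theorem for (1.1).

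Even the linear problem with known attenuation, studied in [13], is delicate. Novikov's inversion formula [15] does not apply, because the escape path is transverse to the beam. Moreover, a Radon transform with a smooth positive weight can have a kernel [2].

The closest mathematical results concern the identification of source and attenuation in SPECT. Stefanov [16] proves local uniqueness and Hölder stability near generic pairs under a non-trapping condition. Courdurier et al. [4] add single-scattering data, and Holman and Richardson [10] treat piecewise constant attenuation. Our result is global and needs no smallness, non-trapping, or piecewise constancy.

We borrow several ideas. The use of opposite directions at the level of symbols is from [16], and the use of range information to find an attenuation is from Natterer [14]. Our dimension count follows the pattern of Henry's transversality theorem for semi-Fredholm maps [8]. Generic injectivity of a linearization through analytic Fredholm theory appears in [11], and initialization from a finite net appears in [1].

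### 1.3. Contributions

- *Global uniqueness.* After an arbitrarily small random smooth perturbation, any sample in our class is almost surely the only one with its data (Theorem 3.10(i)).
- *Lipschitz stability.* Almost surely, the data error and the reconstruction error are comparable, in Sobolev norms half a derivative apart, over each bounded class of competitors (Theorem 3.10(ii)).
- *A rigidity principle.* Two distinct samples with the same XRT data have tangent spaces in data space that differ in infinitely many directions. This holds without exception (Proposition 3.7).
- *Federated reconstruction.* A projected gradient method for (1.1), run from finitely many starting points, converges linearly to the noise level (Theorem 3.12).
- *Effect of multimodality.* For scans that omit an arc, XRF data alone are not Lipschitz stable on an open set of thick samples (Theorem 4.1).

### 1.4. Notation and organization of the paper

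We write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$, use a hat for the Fourier transform, and denote weak convergence by $\rightharpoonup$. The letter $K$ denotes constants that depend only on the model and on the stated a priori bounds. Primed weights belong to the sample $w'$.

The assumptions are given in §2, the main results in §3, and the comparison with XRF alone in §4. We conclude in §5. Four technical lemmas are proved in the appendices.

## 2. Mathematical Model

The first term in the exponent of (1.2) attenuates the incident beam up to the emission point $x$. The second attenuates the fluorescence leaving $x$ in direction $\theta_\gamma$. For $x\in\overline\Omega$, the cutoff at length $2$ in $B$ has no effect. We assume the following.

- **(A1)** $\Theta$ is open and $\Theta\cup(-\Theta)=S^1$. An open arc longer than $\pi$ qualifies.
- **(A2)** Each $\kappa_i$ is a nonzero finite positive measure with compact support in $(0,\pi)$. Thus the detector lies on one side of the beam.
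- **(A3)** $w$ takes values in a subspace $\mathcal V\subseteq\mathbb R^N$ such that, for each $i<N$, the map $v\mapsto(v_i,v_N)$ sends $\mathcal V$ onto $\mathbb R^2$.

The multimodality constraint of [3] is $\mathcal V=\{v:v_N=\sum_{i<N}c_iv_i\}$. It satisfies (A3) when at least two of the $c_i$ are nonzero. The choice $\mathcal V=\mathbb R^N$ allows an additional, nonfluorescent material of unknown density.

Fix $\alpha\in(0,\frac12]$. For a smooth compactly supported $u$, let $\|u\|_{\mathcal X}$ be the least $M$ such that, for all $x,x'\in\mathbb R^2$ and $\theta,\theta'\in S^1$,
$$
\int_{\mathbb R}|\theta\cdot\nabla u(x+t\theta)|\,dt\le M, \tag{2.1}
$$
$$
\int_{-2}^2|u(x+t\theta)-u(x'+t\theta')|\,dt\le M\big(|x-x'|+|\theta-\theta'|\big)^\alpha. \tag{2.2}
$$
For integrable $u$, take the supremum over its standard mollifications of radius at most $1$.

**Definition 2.1.** The space of *samples* $\mathcal X$ consists of the $w\in L^1(\Omega;\mathcal V)$, extended by zero, with $\|w\|_{\mathcal X}:=\max_i\|w_i\|_{\mathcal X}<\infty$. Its closed ball of radius $M$, with the $L^1$ topology, is denoted by $\mathcal X_M$.

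By (2.1), $\mathcal X_M$ is bounded in $L^\infty$ and in $BV$. It is convex and closed, hence compact. Dilating towards an interior point of $\Omega$ and mollifying shows that
$$
\text{each } w\in\mathcal X_M \text{ is an $L^1$ limit of elements of } C_c^\infty(\Omega;\mathcal V)\cap\mathcal X_{KM}. \tag{2.3}
$$

**Remark 2.2** (Interfaces). Suppose $u$ is bounded, vanishes outside $\Omega$, and has bounded gradient off an algebraic curve $\{P=0\}$ of degree $d$ that contains no line. Then $\|u\|_{\mathcal X}<\infty$ for $\alpha\le1/d$. Indeed, $u$ has at most $d$ jumps on each line. Also, on each line the part of a fixed disc where $|P|\le\delta$ has length at most $K\delta^{1/d}$, by compactness and the Remez inequality. Phantoms built from ellipses, such as the Shepp–Logan phantom, are therefore included. Straight edges are not.

**Definition 2.3.** A *random sample* is $w=w^0+\sum_{j\ge1}\xi_j\phi_j$, where:

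- $w^0,\phi_j\in\mathcal X$;
- every element of $C_c^\infty(\Omega;\mathcal V)$ is a limit in $\|\cdot\|_{\mathcal X}$ of finite combinations of the $\phi_j$;
- the $\xi_j$ are independent real random variables with Lebesgue densities;
- almost surely, the series converges in $L^1$ to an element of $\mathcal X$.

Gaussian coefficients are allowed. In both examples of $\mathcal V$ above, with $c_i\ge0$, one may also take $\phi_j$ smooth and nonnegative and $\xi_j$ uniform on short intervals $[0,\eta_j]$. The perturbation of $w^0$ is then smooth, nonnegative, and as small as desired.

Fix $\varepsilon\in(0,\alpha/8)$. Errors are measured in the norms
$$
\|f\|_H^2=\int\langle\zeta\rangle^{-2\varepsilon}|\hat f(\zeta)|^2d\zeta,\qquad \|b\|_Y^2=\int_\Theta\int_{\mathbb R}\langle k\rangle^{1-2\varepsilon}|\hat b(k,\theta)|^2\,dk\,d\theta .
$$
Here $H$ is the closure of $C_c^\infty(\Omega)$ in $H^{-\varepsilon}(\mathbb R^2)$, and $Y=L^2(\Theta;H^{1/2-\varepsilon}(\mathbb R))$. Let $\mathbb H\subseteq H^N$ be the subspace of $\mathcal V$-valued elements, and let $\mathbb Y=Y^N$. By compactness, $L^1$ and $\mathbb H$ induce the same topology on $\mathcal X_M$.

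The identity $\widehat{Rf}(k,\theta)=\hat f(k\theta^\perp)$, polar coordinates, and (A1) give the classical estimate
$$
K^{-1}\|f\|_H\le\|Rf\|_Y\le K\|f\|_H . \tag{2.4}
$$
At low frequencies we used that compact support gives $|\hat f(\zeta)|\le K\|f\|_H$ for $|\zeta|\le1$.

## 3. Identifiability and Stability

We first show that the linearization of $F$ has closed range and finite-dimensional kernel (§3.1). We then show that its range distinguishes samples (§3.2). A dimension count turns these facts into the main theorem (§3.3), which we apply to an algorithm in §3.4.

### 3.1. The linearized problem

Differentiating (1.1) in a smooth direction $h$, and exchanging the two integrals along the beam, gives the operator $L_w$ with components
$$
(L_wh)_N=Rh_N,\qquad (L_wh)_i=R(W_ih_i-U_ih_N)-E_{w,i}h\quad(i<N), \tag{3.1}
$$
where
$$
U_i(x,\theta)=\int_0^2(w_iW_i)(x+t\theta,\theta)\,dt,\qquad E_{w,i}h=\int R\big(w_iW_{i,\gamma}\,B(Ch)_i(\cdot,\theta_\gamma)\big)\,d\kappa_i(\gamma).
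$$
The weights are not smooth. We work in the algebra $\mathcal A$ of functions on $\mathbb R^2\times S^1$ for which
$$
\|a\|_{\mathcal A}=\|a\|_{C^\alpha}+\sup_x\operatorname{Var}_\theta a(x,\cdot)<\infty .
$$
The next four lemmas are proved in Appendices A–D.

**Lemma 3.1.** *For $w\in\mathcal X_M$, the weights $W_{i,\gamma}$, $W_i$, and $U_i$ have continuous versions with $\mathcal A$-norm at most $K$, and $W_i\ge1/K$. For $w,w'\in\mathcal X_M$, corresponding weights differ by at most $K\|w-w'\|_{L^1}^{\alpha/(2+\alpha)}$ in the supremum norm.*

**Lemma 3.2.** *If $\|a\|_{\mathcal A}\le M$, then $\|R(af)\|_Y\le K\|a\|_\infty^{1/8}\|f\|_H$.*

**Lemma 3.3.** *The operator $E_{w,i}:\mathbb H\to Y$ is compact, and $w\mapsto E_{w,i}$ is continuous on $\mathcal X_M$ in operator norm.*

**Lemma 3.4.** *Let $f^n\rightharpoonup0$ in $H\times\dots\times H$ ($p$ factors). Along a subsequence, there is a finite measure $\mathfrak m$ on $\overline\Omega\times S^1$ with the following properties. It takes values in the real positive semidefinite $p\times p$ matrices, and it is invariant under $\theta\mapsto-\theta$. It satisfies $2\|f^n\|^2\to\operatorname{tr}\mathfrak m(\overline\Omega\times S^1)$. For every real $a\in\mathcal A^p$,*
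$$
\int_{\overline\Omega\times\Theta}a^\top d\mathfrak m\,a\le\liminf\|R(a\cdot f^n)\|_Y^2\le\limsup\|R(a\cdot f^n)\|_Y^2\le\int_{\overline\Omega\times\overline\Theta}a^\top d\mathfrak m\,a . \tag{3.2}
$$
*For $\chi\in C_c^\infty(\Omega)$ and $\theta_0\in S^1$, the sequence*
$$
f^n(x)=n^\varepsilon\chi(x)\cos(n\,x\cdot\theta_0^\perp) \tag{3.3}
$$
*is weakly null in $H$, and its measure is $c_0\chi^2dx\otimes(\delta_{\theta_0}+\delta_{-\theta_0})$ with an absolute constant $c_0>0$.*

The symmetry of $\mathfrak m$ expresses that opposite beams see the same oscillations. It has two consequences.

**Lemma 3.5.** *Let $a,b\in\mathcal A$ be real, with $b>0$, and let $g^n\rightharpoonup0$ in $H$.*

1. *If $R(bg^n)\to0$ in $Y$, then $g^n\to0$ in $H$.*
2. *Let $f^n$ be given by (3.3) with $\theta_0\in\Theta\cap(-\Theta)$. If $R(af^n-bg^n)\to0$ in $Y$, then $(a/b)(x,\theta_0)=(a/b)(x,-\theta_0)$ wherever $\chi(x)\ne0$.*

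*Proof.* In the first case, any measure associated with a subsequence of $g^n$ vanishes on $\overline\Omega\times\Theta$ by (3.2). By symmetry and (A1), it vanishes everywhere. Hence $g^n\to0$.

In the second case, let $\mathfrak m$ be a measure for the pair $(f^n,g^n)$, and let $G$ be its density with respect to $\operatorname{tr}\mathfrak m$. Put $r=a/b$ and $\check r(x,\theta)=r(x,-\theta)$. By (3.2), $(r,-1)\in\ker G$ almost everywhere on $\overline\Omega\times(\Theta\cap-\Theta)$. By symmetry, the same holds for $(\check r,-1)$. Subtracting gives $(r-\check r)G_{11}=0$ almost everywhere on this set. The entry $\mathfrak m_{11}$ is the measure of (3.3), and $r$ is continuous, so the claim follows. ∎

**Proposition 3.6.** *For every $w\in\mathcal X$, the operator $L_w:\mathbb H\to\mathbb Y$ is bounded, with closed range and finite-dimensional kernel. The map $w\mapsto L_w$ is norm continuous on each $\mathcal X_M$ and real analytic along every line in $\mathcal X$. Moreover,*
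$$
F(w')-F(w)=L_{w,w'}(w'-w),\qquad L_{w,w'}:=\int_0^1L_{w+\tau(w'-w)}\,d\tau . \tag{3.4}
$$

*Proof.* Boundedness and continuity follow from Lemmas 3.1–3.3. Formula (3.4) holds for smooth samples by differentiation under the integral sign, and in general by (2.3).

The upper bounds in these lemmas hold equally for complex-valued $w$. Thus $\tau\mapsto L_{w+\tau h}$ is locally bounded on $\mathbb C$. Its matrix coefficients between smooth compactly supported functions are entire, so it is entire in operator norm.

It remains to show that $h^n\rightharpoonup0$ and $L_wh^n\to0$ imply $h^n\to0$, which is equivalent to the assertion about range and kernel. The XRT component and (2.4) give $h_N^n\to0$. Since $E_{w,i}$ is compact, (3.1) gives $R(W_ih_i^n)\to0$. Lemma 3.5(1) then gives $h_i^n\to0$. ∎

### 3.2. Relation between the tangent spaces of two samples

The following proposition is the central step. It shows that two sheets of the image of $F$ cannot be tangent, even up to finitely many directions.

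**Proposition 3.7.** *Let $w,w'\in\mathcal X$ satisfy $w_N=w'_N$ and $w\ne w'$. Let $Q$ be the orthogonal projection of $\mathbb Y$ onto $(\operatorname{ran}L_{w'})^\perp$. Then $QL_w$ is not compact. In particular, it has infinite rank.*

*Proof.* Suppose that $QL_w$ is compact. By (A1) and the connectedness of $S^1$, there is a direction $\theta_0\in\Theta\cap(-\Theta)$. Fix $i<N$.

*Step 1: two ratios agree in opposite views.* Take $v\in\mathcal V$ and $h^n=vf^n$, with $f^n$ as in (3.3). Since $L_{w'}$ has closed range, it has a bounded pseudoinverse. Put $g^n=L_{w'}^\dagger L_wh^n$. Then $g^n\rightharpoonup0$ and
$$
L_wh^n-L_{w'}g^n=QL_wh^n\to0 .
$$
The last component and (2.4) give $g_N^n-v_Nf^n\to0$. In component $i$ the compact terms tend to zero, and we are left with
$$
R\Big(\big[W_iv_i+(U_i'-U_i)v_N\big]f^n-W_i'g_i^n\Big)\to0 .
$$
Apply Lemma 3.5(2). The cutoff $\chi$ is arbitrary, and so is $(v_i,v_N)\in\mathbb R^2$ by (A3). Hence each of the functions
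$$
\rho=\frac{W_i}{W_i'},\qquad y=\frac{U_i'-U_i}{W_i'}
$$
has the same value at $(x,\theta_0)$ and at $(x,-\theta_0)$, for every $x\in\Omega$. Denote these values by $\rho(x)$ and $y(x)$.

*Step 2: a conservation law.* Parametrize a chord of $\Omega$ parallel to $\theta_0$ by arc length $t\in[t_-,t_+]$. On it, put
$$
W'_\pm=W_i'(\cdot,\pm\theta_0),\qquad q=w_i'-\rho w_i,\qquad P_\pm=(U_i'-U_i)(\cdot,\pm\theta_0).
$$
Step 1 gives $P_\pm=yW'_\pm$. It also shows that $w_i'W_i'-w_iW_i=qW'_\pm$ in the two directions, with the same $q$. On almost every chord, the definition of $U_i$ therefore gives
$$
P_+(t)=\int_t^{t_+}qW'_+,\qquad P_-(t)=\int_{t_-}^tqW'_- .
$$
These functions are absolutely continuous, and almost everywhere
$$
\frac{d}{dt}(P_+P_-)=-qW'_+\cdot yW'_-+yW'_+\cdot qW'_-=0 .
$$
Since $P_+(t_+)=0$, the product $P_+P_-=y^2W'_+W'_-$ vanishes identically. The weights are positive, so $y=0$. Then $P_+=0$, and hence $q=0$ almost everywhere. We have proved that, for all $i<N$,
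$$
w_i'(x)W_i'(x,\theta_0)=w_i(x)W_i(x,\theta_0)\quad\text{for almost every }x. \tag{3.5}
$$

*Step 3: propagation from the detector side.* Put $u=w'-w$, so that $u_N=0$. By (3.5), $u_i=w_i(W_i-W_i')/W_i'$ at $\theta=\theta_0$. The incident factors of $W_i$ and $W_i'$ coincide. Thus, for almost every $x$,
$$
|u(x)|\le K\sum_{i<N}\int\!\!\int_0^2|u(x+t(\theta_0)_\gamma)|\,dt\,d\kappa_i(\gamma).
$$
By (A2), $(\theta_0)_\gamma\cdot\theta_0^\perp=\sin\gamma$ is bounded below by a positive constant. For $\tau>0$, the finite number $m_\tau=\operatorname{ess\,sup}_xe^{\tau x\cdot\theta_0^\perp}|u(x)|$ consequently satisfies $m_\tau\le Km_\tau/\tau$. Taking $\tau$ large gives $u=0$, a contradiction. ∎

### 3.3. Uniqueness and stability results

Call $w\in\mathcal X$ *identifiable* if no other element of $\mathcal X$ has the same data. The linearization at a competing sample may have a kernel, and the next argument allows for this.

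**Proposition 3.8.** *Let $w$ be a random sample and let $S\subset\mathcal X$ be a fixed finite-dimensional subspace. Almost surely, every element of $w+S$ is identifiable.*

*Proof.* Fix $M\in\mathbb N$ and put
$$
Z=\{(u,u')\in\mathcal X_M\times\mathcal X_M:\ F(u)=F(u'),\ u\ne u'\}.
$$
Let $\pi$ denote projection on the first factor. We show that each point of $Z$ has a relatively open neighborhood $\mathcal U$ in $\mathcal X_M\times\mathcal X_M$ with
$$
\mathbb P\big(w\in\pi(Z\cap\mathcal U)+S\big)=0. \tag{3.6}
$$
The set in (3.6) is $\sigma$-compact in $L^1$, hence Borel. Countably many such neighborhoods cover the separable space $Z$. Taking the union over them and over $M$ will therefore prove the proposition.

Fix $(u,u')\in Z$. By (2.4), $u_N=u'_N$. Let $\Pi$ be the orthogonal projection onto $\ker L_{u'}$, and let $Q$ be the orthogonal projection onto $(\operatorname{ran}L_{u'})^\perp$. By Proposition 3.7, $QL_u$ has infinite rank. The $\phi_j$ span a dense subspace of $\mathbb H$. We may thus choose a set $\mathcal J$ of
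$$
\dim S+\dim\ker L_{u'}+1
$$
indices for which the vectors $QL_u\phi_j$ are linearly independent. Let $V=\operatorname{span}\{\phi_j:j\in\mathcal J\}$. For $h\in V$ and $g\in\mathbb H$ we have
$$
\|h\|+\|g\|\le K\big(\|L_uh-L_{u'}g\|+\|\Pi g\|\big), \tag{3.7}
$$
where $K$ now also depends on $u$, $u'$, and $V$. Indeed, applying $Q$ bounds $h$, and the closed range of $L_{u'}$ then bounds $g$.

Take $\mathcal U$ to be a product of small $L^1$ balls in $\mathcal X_M$ centered at $u$ and $u'$. These balls are convex. By norm continuity, for any $(u^1,u'^1),(u^2,u'^2)\in\mathcal U$, estimate (3.7) remains true, with $2K$, when $L_u$ and $L_{u'}$ are replaced by $L_{u^2,u^1}$ and $L_{u'^2,u'^1}$.

Suppose both pairs lie in $Z$ and $u^1-u^2=h+z$ with $h\in V$ and $z\in S$. By (3.4),
$$
L_{u^2,u^1}(h+z)=L_{u'^2,u'^1}(u'^1-u'^2).
$$
The perturbed form of (3.7) gives
$$
\|h\|\le K\big(\|z\|+\|\Pi(u'^1-u'^2)\|\big). \tag{3.8}
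$$
Now fix $\bar u\in L^1(\Omega;\mathcal V)$. Consider the $h\in V$ for which $(\bar u+h+z,\tilde u)\in Z\cap\mathcal U$ for some $z\in S$ and some $\tilde u$. By (3.8), $h$ is a Lipschitz function of $(z,\Pi\tilde u)$, which ranges over a subset of a space of dimension $\dim V-1$. These $h$ therefore form a Lebesgue null subset of $V$.

Condition on the $\xi_j$ with $j\notin\mathcal J$. The remaining coefficients have a joint density, so (3.6) follows from Fubini's theorem. ∎

**Proposition 3.9.** *For a random sample $w$, the operator $L_w$ is almost surely injective.*

*Proof.* By Proposition 3.6, injectivity of $L_u$ is equivalent to a lower bound, and is a relatively open condition on each $\mathcal X_M$. Let $V_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$ and
$$
G_n=\{u\in\mathcal X:\ L_{u+h}\text{ is injective for some }h\in V_n\}.
$$
This set is invariant under translation by $V_n$. It is Borel, because rational combinations suffice in its definition.

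The sets $G_n$ exhaust $\mathcal X$. Indeed, by (2.3) and Definition 2.3, for any $u\in\mathcal X$ there are finite combinations $h^k$ of the $\phi_j$ such that $u+h^k$ is bounded in $\mathcal X$ and tends to zero in $L^1$. Then $L_{u+h^k}\to L_0$ in norm. The components of $L_0$ are positive multiples of $R$, so $L_0$ is bounded below by (2.4).

Let $u\in G_n$, and choose $h_0\in V_n$ with $L_{u+h_0}$ injective. On each line in $V_n$ through $h_0$, the operators $L_{u+h}^*L_{u+h}$ form a real analytic family of self-adjoint Fredholm operators that is invertible at $h_0$. Such a family is invertible off a discrete set, since invertibility is locally equivalent to the nonvanishing of an analytic determinant. Polar coordinates about $h_0$ show that $L_{u+h}$ is injective for almost every $h\in V_n$.

Conditioning on the $\xi_j$ with $j>n$ gives $\mathbb P(w\in G_n,\ L_w\text{ not injective})=0$. Take the union over $n$. ∎

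We can now prove the main result.

**Theorem 3.10.** *Assume (A1)–(A3), and let $C$ be arbitrary. Let $w$ be a random sample and let $S\subset\mathcal X$ be a fixed finite-dimensional subspace. With probability one, the following hold.*

*(i) If $z\in S$, $w'\in\mathcal X$, and $F(w')=F(w+z)$, then $w'=w+z$. In particular, $F(w)$ determines $w$ among all samples.*

*(ii) For each $M$ there is a finite $\Lambda=\Lambda(w,M)$ such that*
$$
\Lambda^{-1}\|w'-w\|_{\mathbb H}\le\|F(w')-F(w)\|_{\mathbb Y}\le\Lambda\|w'-w\|_{\mathbb H}\qquad\text{for all }w'\in\mathcal X_M. \tag{3.9}
$$

*Proof.* Part (i) is Proposition 3.8. For (ii), fix an outcome for which $w$ is identifiable and $L_w$ is injective. We may enlarge $M$ so that $w\in\mathcal X_M$. The upper bound follows from (3.4).

If the lower bound fails, there are $w^n\in\mathcal X_M\setminus\{w\}$ with
$$
\|F(w^n)-F(w)\|=o(\|w^n-w\|).
$$
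By compactness, a subsequence converges in $\mathcal X_M$. Its limit has the same data as $w$, so it equals $w$. Along this subsequence, $L_{w,w^n}\to L_w$ in norm. Since $L_w$ is bounded below, this contradicts (3.4). ∎

**Remark 3.11** (Scope). Part (i) is the sense in which the non-identifiable samples have infinite codimension: a random translate of any finite-dimensional subspace misses them. The competitor $w'$ need not be random, nonnegative, or close to $w$, and its interfaces may differ from those of $w$. Applying the theorem to a sequence $\alpha\downarrow0$ gives uniqueness among all the classes of Remark 2.2 at once.

Assumption (A1) is essentially necessary for (ii). If both $\theta_0$ and $-\theta_0$ lie outside $\overline\Theta$, then (3.1)–(3.3) show that $L_w$ is not bounded below for any $w$.

### 3.4. A federated algorithm

Let $\mathcal W=\{w\in\mathcal X_M:w\ge0\}$, a compact convex subset of $\mathbb H$, and let $\mathcal P_{\mathcal W}$ be the metric projection onto it. Write $L_{w,i}$ for component $i$ of $L_w$, and put $\Gamma=\sup_{w\in\mathcal X_M}\|L_w\|$. Given data $b\in\mathbb Y$, consider the nonlinear counterpart of the method `FedPGD` in [3]:
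$$
g_i^t=L_{w^t,i}^*\big(F_i(w^t)-b_i\big),\qquad w^{t+1}=\mathcal P_{\mathcal W}\Big(w^t-\Gamma^{-2}\sum_{i=1}^Ng_i^t\Big). \tag{3.10}
$$
An XRF agent $i$ computes $g_i^t$ from its own data and the three images $w_i^t$, $w_N^t$, and $\mu_i^t$. The XRT agent needs only its data and $w_N^t$. The server sums and projects.

**Theorem 3.12.** *Suppose $w^*\in\mathcal W$ satisfies the conclusion of Theorem 3.10(ii). There are $r,\delta_0,K>0$ and $q\in(0,1)$, depending on $w^*$, with the following property. Let $\|b-F(w^*)\|_{\mathbb Y}\le\delta\le\delta_0$. Run (3.10) from each point of a finite $r$-net of $\mathcal W$, and let $\hat w^t$ be the iterate with the smallest residual in round $t$. Then*
$$
\|\hat w^t-w^*\|_{\mathbb H}\le K(q^t+\delta).
$$

*Proof.* Put $\Lambda=\Lambda(w^*,M+1)$. Differentiating (3.9) in smooth directions gives $\|L_{w^*}h\|\ge\|h\|/\Lambda$, and by density this holds on $\mathbb H$. Choose $r$ so that
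$$
\|L_w^*L_{w^*,w}-L_{w^*}^*L_{w^*}\|\le\tfrac12\Lambda^{-2}\quad\text{whenever } w\in\mathcal W,\ \|w-w^*\|\le r.
$$
Set $q=1-(2\Lambda^2\Gamma^2)^{-1}$ and $\delta_0=\Gamma(1-q)r$. The projection is nonexpansive and fixes $w^*$. By (3.4), every iterate within distance $r$ of $w^*$ satisfies
$$
\|w^{t+1}-w^*\|\le q\|w^t-w^*\|+\delta/\Gamma .
$$
The ball of radius $r$ is therefore invariant. The run that starts in it has error at most $q^tr+\delta/(\Gamma(1-q))$, and hence residual at most $K(q^t+\delta)$. The residual of $\hat w^t$ is no larger, and (3.9) converts this bound into the stated error bound. ∎

The rate holds in function space. We give no bound on the size of the net, and the projection in (3.10) is more expensive than the vector operations of `FIRM` in [3].

## 4. Effect of Multimodality

The XRT data entered Proposition 3.6 by controlling the term $U_ih_N$. Without them, the extra emission from a denser spot can be cancelled, to leading order, by the shadow that the spot casts along the beam.

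**Theorem 4.1.** *Let $\Omega$ be the unit disc and $\mathcal V=\{v:v_N=\sum_{i<N}c_iv_i\}$ with all $c_i>0$. Assume (A1)–(A3) and $\overline\Theta\ne S^1$. Let $v\in\mathcal V$ have positive entries, with $(Cv)_1>0$, and put $w^\lambda=\lambda v\mathbf 1_\Omega$. For every sufficiently large $\lambda$ and every $M\ge\|w^\lambda\|_{\mathcal X}$, there is a neighborhood of $w^\lambda$ in $\mathcal X_M$ in which every $w$ satisfies*
$$
\inf_{\substack{h\in C_c^\infty(\Omega;\mathcal V)\\0<\|h\|_{\mathcal X}\le\eta}}\ \frac{\sum_{i<N}\|F_i(w+h)-F_i(w)\|_Y}{\|h\|_{\mathbb H}}=0\qquad\text{for all }\eta>0. \tag{4.1}
$$

*Proof.* Choose $\theta$ with $-\theta\notin\overline\Theta$, and put
$$
p(x)=\sum_{i<N}c_i\,\frac{U_i(x,\theta)}{W_i(x,\theta)} .
$$
We first show that (4.1) holds whenever $p(x_1)>1$ at some $x_1\in\Omega$. By Lemma 3.1, this is an open condition on $\mathcal X_M$.

The function $p$ is continuous and vanishes where the ray from $x_1$ in direction $\theta$ leaves $\Omega$. Hence $p(x_0)=1$ for some $x_0\in\Omega$. Define $v_i^0=(U_i/W_i)(x_0,\theta)$ for $i<N$, and $v_N^0=1$. Then $v^0\in\mathcal V$, and every function $a_i=W_iv_i^0-U_iv_N^0$ vanishes at $(x_0,\theta)$.

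Take $h^n=v^0f^n$, with $f^n$ as in (3.3) and $\theta_0=\theta$. By (3.1), (3.2), and Lemma 3.3,
$$
\limsup_n\frac{\|(L_wh^n)_i\|_Y}{\|h^n\|_{\mathbb H}}\le K\sup_{x\in\operatorname{supp}\chi}|a_i(x,\theta)| .
$$
The right side is arbitrarily small when $\chi$ is supported near $x_0$. Replacing $h^n$ by a small multiple and using (3.4) proves (4.1).

It remains to find $x_1$ for $w^\lambda$. Let $\gamma_1=\min\operatorname{supp}\kappa_1$ and $e=\theta_{\gamma_1-\pi/2}\in\partial\Omega$. Then $e\cdot\theta=\sin\gamma_1>0$, and $e\cdot\theta_\gamma\le0$ for $\gamma\in\operatorname{supp}\kappa_1$, with equality at $\gamma_1$. The distance from $x\in\overline\Omega$ to the exit point in direction $\nu$ is the continuous function
$$
\ell(x,\nu)=-x\cdot\nu+\sqrt{(x\cdot\nu)^2+1-|x|^2}.
$$
For small $\tau>0$, the point $x_1=e-\tau\theta$ lies in $\Omega$ and satisfies
$$
\ell(x_1,\theta_\gamma)\ge\ell_\tau:=\sqrt{2\tau\sin\gamma_1-\tau^2}-\tau\qquad(\gamma\in\operatorname{supp}\kappa_1).
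$$
On the other hand, $\ell(e,\theta_{\gamma_1})=0$. Thus $\ell(x_1+t\theta,\theta_\gamma)\le\tau$ for all $t$ in some interval $[\tau',\tau]$ with $0<\tau'<\tau$ and all $\gamma$ in a set of positive $\kappa_1$-measure. All terms of $p$ are nonnegative, so
$$
p(x_1)\ge c_\tau\lambda\exp\Big(\lambda\big[(Cv)_1(\ell_\tau-\tau)-v_N\tau\big]\Big),
$$
with $c_\tau>0$ independent of $\lambda$. Since $\ell_\tau$ is of order $\sqrt\tau$, the bracket is positive for a fixed small $\tau$. Then $p(x_1)\to\infty$ as $\lambda\to\infty$. ∎

Now apply Theorem 3.10 with $w^0=w^\lambda$ and sufficiently small bounded coefficients. Almost every resulting sample is determined with Lipschitz stability by the joint data, while the XRF data alone admit no such estimate, even locally.

## 5. Conclusions

For the planar model with self-absorption, joint XRF and XRT data determine almost every sample globally, with the same half-derivative loss as the ordinary Radon transform. XRT makes the linearization elliptic. Two opposite views then prevent the image of the forward map from being tangent to itself. For thick samples and scans that omit an arc, the transmission data are needed for this stability, an effect that is absent from the linear model.

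We have not shown that the exceptional set is empty, and the stability constant is not explicit. Samples with straight edges, and three-dimensional detector geometries, are not covered.

## References

1. G. S. Alberti and M. Santacesaria, *Infinite-dimensional inverse problems with finite measurements*, arXiv:1906.10028.
2. J. Boman, *An example of non-uniqueness for a generalized Radon transform*, J. Anal. Math., 61 (1993).
3. G. Byeon, M. Ryu, Z. Di, and K. Kim, *FIRM: Federated image reconstruction using multimodal tomographic data*, arXiv:2501.05642.
4. M. Courdurier, F. Monard, A. Osses, and F. Romero, *Simultaneous source and attenuation reconstruction in SPECT using ballistic and single scattering data*, arXiv:1503.07201.
5. Z. Di, S. Chen, Y. P. Hong, C. Jacobsen, S. Leyffer, and S. M. Wild, *Joint reconstruction of X-ray fluorescence and transmission tomography*, Opt. Express, 25 (2017).
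6. Z. Di, S. Leyffer, and S. M. Wild, *Optimization-based approach for joint X-ray fluorescence and transmission tomographic inversion*, SIAM J. Imaging Sci., 9 (2016).
7. P. Gérard, *Microlocal defect measures*, Comm. Partial Differential Equations, 16 (1991).
8. D. Henry, *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations*, Cambridge University Press, 2005.
9. J. P. Hogan, R. A. Gonsalves, and A. S. Krieger, *Fluorescent computer tomography: a model for correction of X-ray absorption*, IEEE Trans. Nucl. Sci., 38 (1991).
10. S. Holman and P. Richardson, *Simultaneous recovery of attenuation and source density in SPECT*, arXiv:2206.10208.
11. P. Kuchment and D. Steinhauer, *Stabilizing inverse problems by internal data. II*, arXiv:1407.0763.
12. P. J. La Rivière, D. M. Billmire, P. Vargas, M. L. Rivers, and S. R. Sutton, *Penalized-likelihood image reconstruction for X-ray fluorescence computed tomography*, Opt. Eng., 45 (2006).
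13. E. X. Miqueles and A. R. De Pierro, *Exact analytic reconstruction in X-ray fluorescence CT and approximated versions*, Phys. Med. Biol., 55 (2010).
14. F. Natterer, *Computerized tomography with unknown sources*, SIAM J. Appl. Math., 43 (1983).
15. R. G. Novikov, *An inversion formula for the attenuated X-ray transformation*, Ark. Mat., 40 (2002).
16. P. Stefanov, *The identification problem for the attenuated X-ray transform*, arXiv:1105.1489.
17. R. S. Strichartz, *Multipliers on fractional Sobolev spaces*, J. Math. Mech., 16 (1967).
18. L. Tartar, *H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations*, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990).
19. *Physics-based scientific machine learning framework for attenuation-aware X-ray fluorescence tomography*, arXiv:2612.35573.

## Appendix A. Proof of Lemma 3.1

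First let the samples be smooth. The supremum bounds and the lower bound on $W_i$ follow from $|w|\le K$. By (2.2), $Bw_N$ and $B\mu_i$ are bounded in $C^\alpha$, and hence so are $W_{i,\gamma}$ and $W_i$. The Hölder bound for $U_i$ follows by applying (2.2) to the factor $w_i$ and the Hölder bound to the factor $W_i$.

Averaging (2.2) over $x'$ in a disc of radius $\delta$ gives
$$
\int_{-2}^2|u(x+t\theta)|\,dt\le\|u\|_{\mathcal X}\delta^\alpha+K\delta^{-2}\|u\|_{L^1}.
$$
Apply this to the components of $w-w'$ with $\delta=\|w-w'\|_{L^1}^{1/(2+\alpha)}$. This proves the continuity estimate, first for $W_{i,\gamma}$ and $W_i$, and then for $U_i$.

For the angular variation, fix $x$, and let $T_u(t)$ be the variation of $u$ around the circle of radius $t$ centered at $x$. Polar coordinates give
$$
\int_0^\infty T_u(t)\,dt\le\|\nabla u\|_{L^1}\le K .
$$
This bounds the variation of $Bu(x,\cdot)$, and so that of $W_{i,\gamma}(x,\cdot)$ and $W_i(x,\cdot)$.

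As $\theta$ rotates, the point $x+t\theta+t'\theta_\gamma$ traces a circle about $x$. The product and chain rules therefore bound $\operatorname{Var}_\theta U_i(x,\cdot)$ by
$$
K\int_0^2\Big[T_{w_i}(t)+\int_0^2T_{w_N}(|t-t'|)\,dt'+\int\!\!\int_0^2T_{\mu_i}(|t\theta+t'\theta_\gamma|)\,dt'\,d\kappa_i\Big]dt .
$$
The first two terms are at most $K$. In the third, substitute $z=t\theta+t'\theta_\gamma$, which has Jacobian $\sin\gamma$. By (A2), the result is at most $K\int_{|z|\le4}T_{\mu_i}(|z|)\,dz\le K$.

For general samples, use (2.3). The weights of the approximants converge uniformly by the continuity estimate, and all bounds pass to the limit. For each $\theta$, the limits agree with the defining integrals at almost every $x$. ∎

## Appendix B. Proof of Lemma 3.2

We begin with the argument behind Zygmund's theorem on Hölder functions of bounded variation. Identify $S^1$ with $\mathbb R/2\pi\mathbb Z$. If $b$ is a function on $S^1$ with $C^\alpha$ norm and variation at most $2M$, then
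$$
\int|b(\theta+h)-b(\theta)|^2d\theta\le|h|\operatorname{Var}(b)\sup_\theta|b(\theta+h)-b(\theta)|\le K\|b\|_\infty^{1/2}|h|^{1+\alpha/2}.
$$
With $r=\frac12+\frac\alpha8$, the difference-quotient formula for the Sobolev norm gives $\|b\|_{H^r(S^1)}\le K\|b\|_\infty^{1/4}$.

Apply this to $a(x,\cdot)$ and to $a(x,\cdot)-a(x',\cdot)$. The latter has supremum at most $K\|a\|_\infty^{1/2}|x-x'|^{\alpha/2}$. We obtain
$$
\|a\|_{C^{\alpha/8}(\mathbb R^2;H^r(S^1))}\le K\|a\|_\infty^{1/8}. \tag{B.1}
$$

Let $\mathcal H$ be a Hilbert space and $a\in C^\beta(\mathbb R^2;\mathcal H)$ with $\beta>\varepsilon$. The map $g\mapsto\langle a,g\rangle_{\mathcal H}$ is bounded from $H^\varepsilon(\mathbb R^2;\mathcal H)$ to $H^\varepsilon(\mathbb R^2)$, with norm at most $K\|a\|_{C^\beta}$. This follows from the same difference-quotient formula, since $\int\min(|z|^{2\beta},1)|z|^{-2-2\varepsilon}dz<\infty$. By duality, $f\mapsto af$ maps $H^{-\varepsilon}$ to $H^{-\varepsilon}(\mathbb R^2;\mathcal H)$ with the same bound.

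Expand $a=\sum_na_n(x)e^{in\theta}$. Since $2r>1$, the upper bound in (2.4) and the Cauchy–Schwarz inequality give, for $f\in C_c^\infty(\Omega)$,
$$
\|R(af)\|_Y\le K\sum_n\|a_nf\|_{H^{-\varepsilon}}\le K\Big(\sum_n\langle n\rangle^{2r}\|a_nf\|_{H^{-\varepsilon}}^2\Big)^{1/2}.
$$
The last expression is $K\|af\|_{H^{-\varepsilon}(\mathbb R^2;H^r(S^1))}$. Now use (B.1), $\varepsilon<\alpha/8$, and density. ∎

## Appendix C. Proof of Lemma 3.3

Fix $\sigma\in(\frac12-\varepsilon,\frac12)$. We claim that, for $w\in\mathcal X_M$ and $h\in C_c^\infty(\Omega;\mathcal V)$,
$$
\|E_{w,i}h\|_{L^2(S^1;H^\sigma(\mathbb R))}\le K\|h\|_{H^{-1/2}(\mathbb R^2)}. \tag{C.1}
$$

First let $w$ be smooth. Fix $\theta$ and $\gamma$, and put $\nu=\theta_\gamma$, $a=w_iW_{i,\gamma}(\cdot,\theta)$, $f=(Ch)_i$, and $g=Bf(\cdot,\nu)$. The beam transforms in (1.2) are integrals of translates of components of $w$. By (2.1), $a$ therefore has variation at most $K$ on every line.

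Indicators of half-lines are bounded multipliers on $H^\sigma(\mathbb R)$ for $0\le\sigma<\frac12$ [17]. The restriction of $a$ to a line is an integral of such indicators against a measure of total variation at most $K$. It is thus a multiplier of norm at most $K$.

Since $a$ is supported in the unit disc,
$$
R(ag)(s,\theta)=\int_{|t|\le1/\sin\gamma}(ag)\Big(t\theta+\frac{s}{\sin\gamma}\nu\Big)\,dt .
$$
By Minkowski's inequality, the multiplier bound, and Plancherel's theorem,
$$
\|R(ag)(\cdot,\theta)\|_{H^\sigma}^2\le K\int\langle\zeta\cdot\nu\rangle^{2\sigma}|\hat g(\zeta)|^2d\zeta\le K\int\langle\zeta\cdot\nu\rangle^{2\sigma-2}|\hat f(\zeta)|^2d\zeta .
$$
The second inequality uses $\hat g(\zeta)=\hat f(\zeta)\int_0^2e^{it\zeta\cdot\nu}dt$. Since $2-2\sigma>1$, we have $\int_{S^1}\langle\zeta\cdot\nu\rangle^{2\sigma-2}d\nu\le K\langle\zeta\rangle^{-1}$. Integration over $\theta$ and $\gamma$ proves (C.1) for smooth $w$.

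If $w^n\to w$ in $L^1$ and the sequence is bounded in $\mathcal X$, Lemma 3.1 gives $E_{w^n,i}h\to E_{w,i}h$ in $L^2(\mathbb R\times S^1)$ for each smooth $h$. By (2.3) and weak lower semicontinuity, (C.1) extends to all $w\in\mathcal X_M$. Interpolation with (C.1) improves the convergence to convergence in $Y$.

The unit ball of $\mathbb H$ is relatively compact in $H^{-1/2}$, and smooth functions are dense in $\mathbb H$. Hence (C.1) gives compactness of $E_{w,i}$, and it upgrades the convergence on smooth functions to convergence in operator norm. ∎

## Appendix D. Proof of Lemma 3.4

We use the theorem of Tartar and Gérard [18, 7]. If $u^n\rightharpoonup0$ in $L^2(\mathbb R^2;\mathbb C^p)$, then along a subsequence there is a Hermitian positive semidefinite matrix measure $\mathfrak m_0$ on $\mathbb R^2\times S^1$ such that
$$
\int\widehat{\varphi u_j^n}\ \overline{\widehat{\varphi'u_l^n}}\ \psi(\zeta/|\zeta|)\,d\zeta\ \longrightarrow\ \int\varphi(x)\overline{\varphi'(x)}\,\psi(\omega)\,d(\mathfrak m_0)_{jl}(x,\omega)
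$$
for all $\varphi,\varphi'\in C_c(\mathbb R^2)$ and $\psi\in C(S^1)$.

Apply this to $u^n=\langle D\rangle^{-\varepsilon}f^n$. For $\varphi\in C_c^\infty$, the commutator $[\langle D\rangle^{-\varepsilon},\varphi]$ has order $-1-\varepsilon$. Also, $f^n\to0$ in $H^{-1-\varepsilon}$ by compact embedding. Therefore
$$
\langle D\rangle^{-\varepsilon}(\varphi f^n)-\varphi u^n\to0\quad\text{in }L^2 .
$$
It follows that $\mathfrak m_0$ is supported over $\overline\Omega$, and that $\|f^n\|^2$ converges to the total mass of its trace.

Define $\theta(\zeta)$ by $\theta(\zeta)^\perp=\zeta/|\zeta|$. Let $\mathfrak m$ be the sum of the two images of $\operatorname{Re}\mathfrak m_0$ under the maps $(x,\omega)\mapsto(x,\pm\theta(\omega))$.

Suppose first that $a=\sum_j\psi_j(\theta)\varphi_j(x)$ is a finite sum of real smooth products, with vector-valued, compactly supported $\varphi_j$. The Fourier slice identity gives
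$$
\int_{S^1}\!\int_{\mathbb R}\langle k\rangle^{1-2\varepsilon}\big|\widehat{R(a\cdot f^n)}\big|^2dk\,d\theta=\sum_\pm\int\frac{\langle\zeta\rangle^{1-2\varepsilon}}{|\zeta|}\Big|\sum_j\psi_j(\pm\theta(\zeta))\,\widehat{\varphi_j\cdot f^n}(\zeta)\Big|^2d\zeta .
$$
The Fourier transforms on the right tend to zero locally uniformly, so the factor $\langle\zeta\rangle/|\zeta|$ may be replaced by $1$ in the limit. The limit is then $\int a^\top d\mathfrak m\,a$.

For general $a\in\mathcal A^p$, cut off outside a neighborhood of $\overline\Omega$, mollify, and truncate the Fourier series in $\theta$. This approximates $a$ uniformly near $\overline\Omega\times S^1$ by finite sums that are bounded in $\mathcal A^p$. Lemma 3.2, with $\Theta=S^1$, extends the limit formula to $a$. Applying that formula to $\psi(\theta)a$, with smooth cutoffs $\psi$ approximating the indicator of $\Theta$ from below and that of $\overline\Theta$ from above, gives (3.2).

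Finally, for (3.3) we have $u^n=\chi\cos(n\,x\cdot\theta_0^\perp)+o(1)$ in $L^2$. The Fourier transform of $\varphi u^n$ concentrates, with equal masses, around $\pm n\theta_0^\perp$. Thus $\mathfrak m_0$ is a fixed positive multiple of $\chi^2dx\otimes(\delta_{\theta_0^\perp}+\delta_{-\theta_0^\perp})$, which gives the stated formula. ∎
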